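# A Law of Iterated Expectations for Heuristic Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heuristic estimator is an algorithm $\mathbb G$ that estimates a mathematical expression $Y$ from a set of arguments $\Pi$. Christiano, Hilton, Lincoln, Neyman and Xu (2024) proposed that such an algorithm should be unable to predict its own errors. They expressed this through two properties, *iterated estimation* and *error orthogonality*, and left open whether these can be combined with linearity and respect for proofs. We construct a polynomial-time estimator with all four properties. They hold exactly, for all bounded expressions, even when arguments can reason about the estimator's response to those very arguments.

Our main theorem gives a second polynomial-time estimator, which restricts error orthogonality to estimates made from strictly fewer arguments and in return is never certain of a falsehood. It obeys an objective, distribution-free form of the principle: whenever $\Pi$ proves that $\mathbb G(Y\mid\Pi)\le Y$, the estimate is exactly correct. The restriction is unavoidable, even for inefficient estimators. Three nearby sets of requirements are PPAD-hard to meet.

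## 1. Introduction

Suppose that a mathematician is about to estimate some quantity, and a colleague says: "I can prove that the number you announce after hearing me out will be too low." Something has gone wrong if the colleague is right. She could have checked the proof and announced a larger number. The same holds if the colleague can prove which way she will revise her estimate after a long computation that neither of them has run.

Christiano et al. (2022) asked for an algorithm that plays the role of this mathematician. Given an expression $Y$ and arguments $\Pi$, a *heuristic estimator* returns a best guess $\mathbb G(Y\mid\Pi)$. It should be linear in $Y$ and respect the inequalities that $\Pi$ proves. Christiano et al. (2024) added the *principle of unpredictable errors*, which they formalized through analogues of the tower and projection laws of conditional expectation.

They were not satisfied with these laws. The laws concern only $\mathbb G$'s opinion of itself, so $\mathbb G$ might satisfy them "by fiat," by treating nested inputs as a special case. It was also unclear whether the laws are compatible with respect for proofs. Their alternative, accuracy on average, met computational barriers and required an arbitrary distribution over expressions.

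In this work we show that the laws can be satisfied in polynomial time. We also show that one further requirement turns them into a statement about the estimator's actual errors.

### 1.1 A running example

Let $B$ be the indicator that $101$ is prime. Consider an estimator that assigns $1/2$ to indicators it has been told nothing about. Given arguments, it solves a linear program whose constraints are the proved inequalities and the instances of iterated estimation. If the program is infeasible, it falls back on its defaults.

Write $g$ for the expression "$\mathbb G(B\mid\{\pi\})$," and consider two choices of $\pi$.

1. The argument observes that $B=1$ and $g\le1$, but states only the conclusion $B-g\ge0$. The estimator can assign $1/2$ to both $B$ and $g$. Iterated estimation holds, yet the argument has predicted the direction of an error of size $1/2$.

2. The argument concludes that $B-g\ge1/4$, with the following proof. "If this proof is rejected, the estimator outputs its default of $1/2$. If it is accepted, the linear program is infeasible, and the estimator again outputs $1/2$." The proof is valid. So this estimator violates either respect for proofs or iterated estimation.

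Thus imposing the law as a constraint is not enough. The estimator must choose its actual outputs so that arguments of the second kind do not exist. This becomes harder when an argument discusses several estimates, each made from a different larger set of arguments. Several runs of the estimator must then cooperate, although each sees only its own input.

### 1.2 A distribution-free principle of unpredictable errors

In the first example, the estimator assigns expectation zero to a quantity that it knows to be nonnegative. It is therefore certain that the quantity is zero, and it is wrong. We call an estimator *strict* if this never happens.

For a strict estimator, iterated estimation has the following consequences (Proposition 2.4).

- If $\Pi$ proves that $\mathbb G(Y\mid\Pi)\le Y$, then $\mathbb G(Y\mid\Pi)=Y$.
- If $\Pi$ proves that some further arguments will not lower the estimate, then they leave it unchanged.

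These conclusions involve no distribution and no outer $\mathbb G$. They cannot be arranged by special treatment of nested inputs: in the first example, they force the output $\mathbb G(B\mid\{\pi\})=1$.

Table 1 summarizes our results. *Orthogonality to the past* is error orthogonality against estimates made from strictly fewer arguments, and against all polynomials in those estimates.

| Requirements | Status |
|---|---|
| Iterated estimation, orthogonality to the past, strictness | Polynomial time (Theorem 4.1) |
| Iterated estimation, error orthogonality | Polynomial time (Theorem 5.1) |
| Error orthogonality, strictness | Impossible (Theorem 6.1) |
| Iterated estimation, error orthogonality, no certainty in false sentences | PPAD-hard (Theorem 6.2) |
| Pulling out known factors | PPAD-hard (Theorem 6.2) |
| Iterated estimation, strictness within a subexponential factor | PPAD-hard (Theorem 6.2) |

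*Table 1. Every row also requires linearity, correct constants and respect for proofs.*

### 1.3 Outline of this work

Section 2 defines the model. Section 3 develops the tools shared by our two constructions. The main one is a short list of *pools* of arguments, which lets different runs of the estimator cooperate without searching through subsets. Section 4 constructs the strict estimator, and Section 5 obtains full error orthogonality. Section 6 gives the negative results, and Section 7 discusses what remains open.

### 1.4 Related work

The closest work is Christiano et al. (2024), whose Sections 2.2 and 6 raise our questions. Neyman (2024, Chapter 9) used linear programming to obtain linearity and respect for proofs for circuit acceptance probabilities. Our estimators start from that idea.

Self-referential probabilities have been constructed by fixed-point methods (Christiano et al., 2013; Fallenstein et al., 2015), without efficient algorithms. Logical inductors (Garrabrant et al., 2016) satisfy asymptotic laws of iterated expectations and self-trust, and have learning guarantees that our estimators lack. Our laws instead hold exactly, on every input and for every subset of the arguments.

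Several ingredients are borrowed. Iterated estimation is a form of van Fraassen's (1984) reflection principle, and strictness adapts Shimony's (1955) strict coherence. Proposition 2.4 mirrors the fact that an equivalent martingale measure excludes arbitrage (Harrison and Pliska, 1981). Acting so as to falsify a proof about one's own output is the "chicken rule" of proof-based decision theory; see Demski and Garrabrant (2019) for background. The fixed point in Section 5 is the one used in defensive forecasting (Vovk et al., 2005) and logical induction. Theorem 6.1 resembles the paradoxes of Caie (2013), and Theorem 6.2 is in the spirit of the hardness of calibration (Hazan and Kakade, 2012).

## 2. Arguments that can discuss the estimator

### 2.1 Motivation and definitions

An argument in $\Pi$ that predicts the error of $\mathbb G(Y\mid\Pi)$ must mention $\Pi$, and hence itself. A written-out proof cannot contain a listing of itself, so for such arguments special-casing suffices (Remark 3.2). To give the principle content, we let arguments be programs that print proofs. Christiano et al. (2024, Section 3.1) also view arguments as programs, though theirs take $Y$ as input and ours do not.

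Proofs are in ZFC, which we assume consistent. Truth and values refer to one fixed model of ZFC. In particular, theorems are true, and halting computations have their actual outputs.

**Definition 2.1.** An *expression* $Y$ has a value $\tau(Y)$ and a *range* $I(Y)$, which is a closed interval with rational endpoints. Expressions are written as trees, and have the following forms.

- A rational constant $c$, with range $\{c\}$.
- A *basic expression*: a formula defining a number in $[0,1]$, with range $[0,1]$. Its value is $0$ if it fails to define such a number.
- A combination $\alpha X+\beta Y$ with $\alpha,\beta\in\mathbb Q$, or a product $X\cdot Y$. Ranges are given by interval arithmetic.
- A *quoted estimate* $[Y\mid\Pi]$, where $\Pi$ is a finite set of arguments listed in a canonical order. Its range is $I(Y)$. Its value is the output of the program $\mathbb G$ on $(Y,\Pi)$, or $\min I(Y)$ if there is no output in $I(Y)$.

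Basic expressions include the indicator of every sentence and the acceptance probability of every circuit. They may refer to $\mathbb G$, and to themselves, in arbitrary ways. Some boundedness is necessary: an argument proving $Y=[Y\mid\Pi]+1$ would immediately contradict iterated estimation.

**Definition 2.2.** An *argument* is a pair $\pi=(p,t)$ of a program and a positive integer *budget*, written in binary. Running $p$ for $t$ steps prints a list of pairs $(Z,\rho)$; malformed output is ignored. If $\rho$ is a valid proof of $Z\ge0$, then $Z$ is a *conclusion* of $\pi$, and of every set containing $\pi$. The *cost* of a set of arguments is $\|\Pi\|=\sum_{(p,t)\in\Pi}(|p|+t)$.

A *heuristic estimator* is a deterministic program that outputs a rational $\mathbb G(Y\mid\Pi)\in I(Y)$ on every input. It is *polynomial-time* if it runs in time polynomial in $|Y|+\|\Pi\|$.

So $\mathbb G$ has time to run the arguments it is given. Arguments that are merely quoted may take exponentially longer, and $\mathbb G$ generally cannot find out what they say. To check proofs about quoted estimates, $\mathbb G$ needs its own code, which it obtains from Kleene's recursion theorem.

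**Definition 2.3.** An expression $W$ is *prior to* $\Pi$ if it is built, by combinations and products, from constants and quoted estimates $[X\mid\Pi_1]$ with $\Pi_1\subsetneq\Pi$. We consider the following properties of an estimator.

- **Coherence.** For every $\Pi$, the map $\mathbb G(\cdot\mid\Pi)$ is linear, correct on constants, and nonnegative on the conclusions of $\Pi$.
- **Iterated estimation.** For all $Y$ and $\Pi'\subseteq\Pi$,
$$\mathbb G\big([Y\mid\Pi]\ \big|\ \Pi'\big)=\mathbb G(Y\mid\Pi').\tag{1}$$
- **Error orthogonality.** For all $Y$, all $\Pi'\subseteq\Pi$, and all $W=[X\mid\Pi_1]$ with $\Pi_1\subseteq\Pi$,
$$\mathbb G\big((Y-[Y\mid\Pi])\cdot W\ \big|\ \Pi'\big)=0.\tag{2}$$
- **Orthogonality to the past.** Equation (2) holds for all $Y$, all $\Pi'\subseteq\Pi$, and all $W$ prior to $\Pi$.
- **Strictness.** Let $Z$ be a conclusion of $\Pi$, or have the form $B$ or $1-B$ with $B$ basic. If $\mathbb G(Z\mid\Pi)=0$, then $\tau(Z)=0$.

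The first three are the properties of Christiano et al. (2024), stated in our model.

### 2.2 From subjective laws to actual errors

A *test* is an expression $E$ of the form
$$Y_E-[Y_E\mid\Gamma]\qquad\text{or}\qquad (Y_E-[Y_E\mid\Gamma])\cdot W_E,$$
where $W_E$ is prior to $\Gamma$. We call $\Gamma$ the *owner* of the test. For the first form we put $W_E=1$. For a linear estimator, iterated estimation and orthogonality to the past together say that $\mathbb G(E\mid\Pi)=0$ whenever the owner of $E$ contains $\Pi$.

**Proposition 2.4.** *Let $\mathbb G$ be coherent and strict, and satisfy iterated estimation and orthogonality to the past. Let $Z$ be a linear combination of tests whose owners all contain $\Pi$. If $Z$ is a conclusion of $\Pi$, then $\tau(Z)=0$.*

*Proof.* Linearity gives $\mathbb G(Z\mid\Pi)=0$. Now apply strictness. ∎

The statements in Section 1.2 are the cases $Z=Y-[Y\mid\Pi]$ and $Z=[Y\mid\Gamma]-[Y\mid\Pi]$ with $\Gamma\supseteq\Pi$.

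## 3. Linear programs and pools

### 3.1 Reducing to finitely many constraints

An *atom* is a basic expression, a product, or a quoted estimate. Expanding combinations turns each expression $Y$ into an affine form in atoms. We write $Y(x)$ for the value of this form under an assignment $x$. Thus $\tau(Y)=Y(\tau)$.

Let $A(\Pi)$ be the set of atoms that are subexpressions of conclusions of $\Pi$. The subexpressions of $[Y\mid\Gamma]$ include those of $Y$, but we do not look inside programs or basic expressions. Let $M(\Pi)$ consist of the sets *mentioned* by $\Pi$, namely those $\Gamma$ for which some $[Y\mid\Gamma]$ lies in $A(\Pi)$.

The *head* of a test is the atom $[Y_E\mid\Gamma]$ for the first form, and the whole product for the second. A test is determined by its head. It *occurs in* $\Pi$ if its head is in $A(\Pi)$. In that case all its atoms are in $A(\Pi)$ and its owner is in $M(\Pi)$. Define
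$$\mathcal E(\Pi)=\{\text{tests that occur in }\Pi\text{ and whose owner contains }\Pi\}.$$

Let $\mathcal N(\Pi)$ consist of the constant form $\mathbf 1$, the conclusions of $\Pi$, and the forms $a-\min I(a)$ and $\max I(a)-a$ for $a\in A(\Pi)$. Every $N\in\mathcal N(\Pi)$ has $\tau(N)\ge0$. The sets $A(\Pi)$, $M(\Pi)$ and $\mathcal N(\Pi)$ have size $O(\|\Pi\|+1)$ and grow with $\Pi$. The set $\mathcal E(\Pi)$ need not grow with $\Pi$.

Let $\mathcal E$ be a set of tests occurring in $\Pi$, and let $\phi$ be a partial assignment to $A(\Pi)$. The *system* $S(\Pi,\mathcal E,\phi)$ has one variable for each atom of $A(\Pi)$, and the constraints
$$N(x)\ge0\ \ (N\in\mathcal N(\Pi)),\qquad E(x)=0\ \ (E\in\mathcal E),\qquad x(a)=\phi(a)\ \ (a\in\operatorname{dom}\phi).$$

Both of our estimators choose a rational point $x_\Pi\in\prod_{a\in A(\Pi)}I(a)$ that does not depend on $Y$. They extend it recursively to atoms outside $A(\Pi)$ by
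$$x_\Pi(B)=\tfrac12,\qquad x_\Pi(X\cdot Y)=X(x_\Pi)\,Y(x_\Pi),\qquad x_\Pi([Y\mid\Gamma])=Y(x_\Pi),\tag{3}$$
and output $\mathbb G(Y\mid\Pi)=Y(x_\Pi)$. The middle rule presumes independence for products that no argument discusses.

**Lemma 3.1.** *The output lies in $I(Y)$ and can be computed from $x_\Pi$ in polynomial time. If $x_\Pi$ solves $S(\Pi,\mathcal E(\Pi),\emptyset)$, then $\mathbb G(\cdot\mid\Pi)$ is coherent and vanishes on every test whose owner contains $\Pi$.*

*Proof.* The range claim follows by induction on $Y$. Evaluation is polynomial-time because $Y$ is a tree, so bit lengths add up to a constant per node. Coherence is immediate.

Let $E$ be a test whose owner contains $\Pi$. If $E$ occurs in $\Pi$, it is one of the equations of the system. Otherwise, a test of the first form vanishes by the third rule of (3). Hence all tests of the first form with such owners vanish. A test of the second form that does not occur in $\Pi$ then vanishes by the second rule. ∎

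**Remark 3.2.** If $\Pi$ mentions no superset of itself, then $\mathcal E(\Pi)$ is empty and the true values solve the system. This is the case in which special-casing works. In general, the true values do not satisfy the tests.

### 3.2 Certificates

A *certificate* for $S(\Pi,\mathcal E,\phi)$ is an identity of affine forms
$$\sum_{N\in\mathcal N(\Pi)}w_NN=\sum_{E\in\mathcal E}\lambda_EE+\sum_{a\in\operatorname{dom}\phi}\mu_a\,(a-\phi(a))\tag{4}$$
with rational coefficients and all $w_N\ge0$. Every solution has $N(x)=0$ whenever $w_N>0$. In particular, there is no solution if $w_{\mathbf 1}>0$.

**Lemma 3.3.** *There is a deterministic polynomial-time algorithm* Solve *that returns a certificate for any given system. If this certificate has $w_{\mathbf 1}=0$, it also returns a rational solution $x$ such that $N(x)>0$ whenever $w_N=0$.*

*Proof.* Multiply every constant term by a new variable $x_0$. Let $L$ be the space of vectors $(N(x,x_0))_N$, as $(x,x_0)$ ranges over solutions of the homogenized equations. A vector $w$ lies in $L^\perp$ exactly when $\sum_N w_NN$ is a linear combination of those equations.

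Tucker's theorem (1956) states that for every subspace $L$ there are nonnegative $s\in L$ and $w\in L^\perp$ with $s+w$ positive in every coordinate. After scaling, $s+w\ge1$. Finding such $x,x_0,w,\lambda,\mu$ is a linear program, so it takes polynomial time (Khachiyan, 1979). If $w_{\mathbf 1}=0$, then $x_0=s_{\mathbf 1}\ge1$, and we return $x/x_0$. ∎

Call a certificate *truthful* if $\tau(N)=0$ whenever $w_N>0$. Since $\tau(\mathbf 1)\neq0$, Lemma 3.3 gives the following.

> $(*)$ If Solve returns a truthful certificate, then it returns a solution $x$, and $N(x)=0$ implies $\tau(N)=0$ for every $N\in\mathcal N(\Pi)$.

The estimator can make certificates truthful because it influences the right side of (4). For an owner $\Gamma$, let $c_{\Gamma,a}$ be the coefficient of the atom $a$ in $\sum_E\lambda_E\,\tau(W_E)\,Y_E$, summed over the tests in $\mathcal E$ owned by $\Gamma$. Since $\tau([Y\mid\Gamma])=Y(x_\Gamma)$, we have
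$$\sum_{E\in\mathcal E}\lambda_E\,\tau(E)=\sum_\Gamma\sum_a c_{\Gamma,a}\,\big(\tau(a)-x_\Gamma(a)\big).\tag{5}$$
The run on $\Gamma$ can make a term of this sum nonpositive without knowing $\tau(a)$. It sets $x_\Gamma(a)$ to the top of $I(a)$ if $c_{\Gamma,a}>0$, and to the bottom if $c_{\Gamma,a}<0$.

### 3.3 Pools

To use (5), every owner involved in a certificate must find that certificate. But the certificate may come from any of the $2^{|\Gamma|}$ subsets of an owner $\Gamma$. We replace these subsets by polynomially many larger sets, each of which is known to every owner that it involves.

Let $\Gamma_{\le t}$ be the set of arguments in $\Gamma$ with budget at most $t$.

**Definition 3.4.** The *pools* of a set $\Delta$ are
$$\operatorname{pools}(\Delta)=\{\Gamma_{\le t}:\ \Gamma\in M(\Delta),\ t\text{ is the budget of an argument in }\Delta\}.$$
For any finite set of arguments $P$, let $\mathcal E^*(P)$ consist of the tests $E$ whose owner $\Gamma$ satisfies both of the following:
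$$E\text{ occurs in }\Gamma\cap P,\qquad P\in\operatorname{pools}(\Gamma\cap P).$$
Write $S^*(P)=S(P,\mathcal E^*(P),\emptyset)$.

**Lemma 3.5.**

1. *If a test in $\mathcal E^*(P)$ is owned by $\Gamma$, then it occurs in $\Gamma$, and $P\in\operatorname{pools}(\Gamma)$.*
2. *If $\mathcal E(\Pi)\neq\emptyset$, then for some $P\supseteq\Pi$, the system $S^*(P)$ contains every constraint of $S(\Pi,\mathcal E(\Pi),\emptyset)$.*
3. *The systems $S^*(P)$ for all $P\in\operatorname{pools}(\Gamma)$ can be built in time polynomial in $\|\Gamma\|$.*

*Proof.* The set $\operatorname{pools}(\Delta)$ grows with $\Delta$, as does $A(\Delta)$. This proves (1).

For (2), let $\Gamma_0$ own some test in $\mathcal E(\Pi)$, and let $t$ be the largest budget in $\Pi$. Put $P=(\Gamma_0)_{\le t}$. Since $\Gamma_0\supseteq\Pi$, we have $P\supseteq\Pi$, and so $\mathcal N(P)\supseteq\mathcal N(\Pi)$. Since $\Gamma_0\in M(\Pi)$, we have $P\in\operatorname{pools}(\Pi)$. Now let $E\in\mathcal E(\Pi)$ have owner $\Gamma$. Then $\Gamma\cap P\supseteq\Pi$, so $E$ occurs in $\Gamma\cap P$ and $P\in\operatorname{pools}(\Gamma\cap P)$. Hence $E\in\mathcal E^*(P)$.

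For (3), there are at most $\|\Gamma\|^2$ pools. Each is part of a listing printed by $\Gamma$, and its budgets are at most $\|\Gamma\|$. Each therefore has cost at most $2\|\Gamma\|^2$, and we can run its arguments. Deciding membership in $\mathcal E^*(P)$ requires running nothing outside $P$. ∎

## 4. A strict estimator

**Theorem 4.1.** *There is a polynomial-time heuristic estimator that is coherent and strict, and satisfies iterated estimation and orthogonality to the past. Moreover, for some polynomial $q$, every conclusion $Z$ of every $\Pi$ satisfies*
$$\tau(Z)\le2^{q(\|\Pi\|)}\,\mathbb G(Z\mid\Pi).$$

### 4.1 The algorithm

The run on $\Gamma$ maintains a partial assignment $\phi_\Gamma$, whose entries we call *pins*. To *respond* to a certificate, it computes the coefficients $c_{\Gamma,a}$ of (5). It then pins each atom $a$ that is **not already pinned** to $\max I(a)$ if $c_{\Gamma,a}>0$, and to $\min I(a)$ if $c_{\Gamma,a}<0$. Pins are never changed.

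Pins create a new difficulty. They are additional equations, so they produce new certificates, and supersets of $\Gamma$ must respond to those too. Pools do not account for this. Call $\Gamma$ *reflexive* if $\Gamma\in M(\Gamma)$. The key observation is that only reflexive sets need pins, and reflexive subsets are easy to find: if $\Delta\subseteq\Gamma$ is reflexive, then $\Delta\in M(\Delta)\subseteq M(\Gamma)$.

Order finite sets of arguments by the length of their listing, and then lexicographically. Every set has finitely many predecessors, including all its proper subsets.

**Algorithm 1** (computing $x_\Gamma$). Start with no pins. If $\Gamma$ is not reflexive, go to Step 4.

1. For each $P\in\operatorname{pools}(\Gamma)$, in increasing order, respond to the certificate $C^P$ that Solve returns on $S^*(P)$.
2. For each reflexive $\Delta\subsetneq\Gamma$, in increasing order, run the algorithm on $\Delta$. Respond in turn to the certificates $C^\Delta_1,C^\Delta_2,\dots$ from its Step 3.
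3. For $r=1,2,\dots$, let $C^\Gamma_r$ be the certificate that Solve returns on $S(\Gamma,\mathcal E(\Gamma),\phi_\Gamma)$, and respond to it. Stop when a response adds no pin.
4. Run Solve on $S(\Gamma,\mathcal E(\Gamma),\phi_\Gamma)$. If it returns a solution, let that be $x_\Gamma$. Otherwise, let $x_\Gamma$ agree with the pins and equal $\min I(a)$ on every other $a\in A(\Gamma)$.

In both cases $x_\Gamma$ agrees with the pins. The weights $\tau(W_E)$ needed for a response are prior to $\Gamma$, so they are computed by recursive calls on proper subsets of $\Gamma$.

**Example 4.2.** In the first example of Section 1.1, the set $\{\pi\}$ is its own pool. The certificate says that the conclusion $B-g$ equals the test $B-g$. The coefficient of $B$ is positive, so $B$ is pinned to $1$. The conclusion $B-g\ge1/4$ would trigger the same pin. It would then be false, so no argument can prove it about this estimator.

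### 4.2 Proof of Theorem 4.1

The proof has three steps. We show that every owner responds to the certificates that involve it, in one common order. We deduce that these certificates are truthful. Finally, we extend the conclusion to sets that are not reflexive.

Call a certificate *public* if it is $C^P$ for some finite set $P$, or $C_r^\Delta$ for some reflexive $\Delta$. List first all the $C^P$, ordered by $P$, and then all the $C^\Delta_r$, ordered by $\Delta$ and then by $r$. This is a well-ordering. Each run responds only to public certificates, and does so in increasing order.

**Claim 4.3.** *Suppose that the system of a public certificate contains a test owned by $\Gamma$. Then the test occurs in $\Gamma$, and the run on $\Gamma$ responds to the certificate. Moreover, Algorithm 1 runs in polynomial time.*

*Proof.* For $C^P$, Lemma 3.5(1) shows that the test occurs in $\Gamma$ and that $P\in\operatorname{pools}(\Gamma)$. Hence $\Gamma$ is reflexive and responds in Step 1. For $C_r^\Delta$, the test occurs in $\Delta$ and $\Delta\subseteq\Gamma$. Hence it occurs in $\Gamma$, so $\Gamma$ is reflexive and responds in Step 2 or Step 3.

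It follows that all pins lie in $A(\Gamma)$, so Step 3 has at most $|A(\Gamma)|+1$ rounds. Every recursive call, whether in Step 2 or for a weight, is on a proper subset of $\Gamma$ that belongs to $M(\Gamma)$. The same holds for deeper calls, because $M$ is monotone. If we store results, there are at most $|M(\Gamma)|+1$ calls in total.

Each call solves polynomially many systems of polynomial size, by Lemma 3.5(3). Bit lengths do not accumulate, because recursive results enter a system only through pins, which are endpoints of ranges. ∎

Thus $\mathbb G$ is a polynomial-time heuristic estimator, and (5) applies to it.

**Claim 4.4.** *Every public certificate is truthful. Every pin is correct, meaning that $\phi_\Gamma(a)=\tau(a)$.*

*Proof.* We show by induction along the well-ordering that each public certificate $C$ is truthful, and that every pin made in response to $C$ is correct.

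Evaluate the identity (4) for $C$ at the true values. Any pins in the system of $C$ were made in response to earlier certificates. They are correct, so the last sum in (4) vanishes. By (5),
$$\sum_Nw_N\,\tau(N)=\sum_\Gamma\sum_ac_{\Gamma,a}\,\big(\tau(a)-x_\Gamma(a)\big).\tag{6}$$
Every term on the left is nonnegative.

Consider a term on the right with $c_{\Gamma,a}\neq0$. By Claim 4.3, the run on $\Gamma$ responds to $C$. If $a$ was already pinned at that time, then the pin came from an earlier certificate. It is correct, so the term is zero. Otherwise $a$ is pinned in response to $C$, at the endpoint that makes the term nonpositive.

Therefore every term on both sides of (6) is zero. On the left, this says that $C$ is truthful. On the right, it says that the new pins are correct. ∎

**Claim 4.5.** *For every $\Pi$, the certificate found in Step 4 is truthful.*

*Proof.* If $\Pi$ is reflexive, this certificate is the last one from Step 3, and Claim 4.4 applies. Otherwise $\Pi$ has no pins. If also $\mathcal E(\Pi)=\emptyset$, the certificate reads $\sum_N w_NN=0$, and evaluating at $\tau$ shows that it is truthful.

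In the remaining case, take $P$ from Lemma 3.5(2). By Claim 4.4 and $(*)$, the system $S^*(P)$ has a solution $y$ such that $N(y)=0$ implies $\tau(N)=0$. The restriction of $y$ solves the system of $\Pi$. So if $w_N>0$ in the certificate of $\Pi$, then $N(y)=0$, and hence $\tau(N)=0$. ∎

By Claim 4.5 and $(*)$, Step 4 always finds a solution. Lemma 3.1 gives coherence, iterated estimation and orthogonality to the past. Statement $(*)$ gives strictness for conclusions and for basic expressions in $A(\Pi)$. All other basic expressions receive the estimate $1/2$.

Finally, let $Z$ be a conclusion with $\tau(Z)>0$. Then $\mathbb G(Z\mid\Pi)$ is a positive rational with polynomially many bits, and $\max I(Z)$ also has polynomially many bits. This gives the stated inequality and completes the proof of Theorem 4.1. ∎

## 5. Full error orthogonality

Theorem 4.1 omits one case of error orthogonality, in which the weight is an estimate from the same set of arguments as the error. We can include this case if we give up strictness.

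**Theorem 5.1.** *There is a polynomial-time heuristic estimator that is coherent and satisfies iterated estimation and error orthogonality.*

The coefficients in (5) now depend on the output being chosen, so responding requires a fixed point. We place this expensive computation in a branch whose presence guarantees that it is never executed.

*Proof.* Enlarge the class of tests by also allowing $W_E=[X\mid\Gamma]$, where $\Gamma$ is the owner. Section 3 is unaffected. Call a set $P$ *bad* if Solve returns no solution on $S^*(P)$.

On input $\Gamma$, check whether some $P\in\operatorname{pools}(\Gamma)$ is bad. If none is, run Solve on $S(\Gamma,\mathcal E(\Gamma),\emptyset)$ and use its solution. If it returns no solution, use the lower endpoints of the ranges.

If some pool is bad, find the first bad set $P^*$ among *all* finite sets of arguments, by exhaustive search. Take the certificate that Solve returns on $S^*(P^*)$. Its tests owned by $\Gamma$ occur in $\Gamma$, by Lemma 3.5(1). Weights prior to $\Gamma$ are computed recursively. A weight $[X\mid\Gamma]$ will have the value $X(x)$, where $x$ is the point that we are about to choose. Each $c_{\Gamma,a}$ is therefore a known rational affine function $c_a(x)$.

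Choose $x_\Gamma=x$ in the box $\prod_{a\in A(\Gamma)}I(a)$ so that each atom $a$ satisfies one of
$$c_a(x)=0;\qquad c_a(x)\ge0\text{ and }x(a)=\max I(a);\qquad c_a(x)\le0\text{ and }x(a)=\min I(a).$$
Such a point exists by Brouwer's theorem, applied to the map that sends $x$ to the projection of $x+c(x)$ onto the box. A rational one can be found by trying $3^{|A(\Gamma)|}$ linear programs. By induction on the number of arguments, the estimator halts on every input.

We claim that no set is bad. Otherwise $P^*$ exists, and its certificate has $w_{\mathbf 1}>0$. By Lemma 3.5(1), every owner of a test in $\mathcal E^*(P^*)$ has $P^*$ among its pools. Each such owner takes the second branch and uses this same certificate. So (5) is nonpositive. But by (4) it equals $\sum_Nw_N\tau(N)\ge w_{\mathbf 1}>0$, a contradiction.

The second branch is therefore never taken, and the running time is polynomial by Lemma 3.5(3). Every system $S(\Pi,\mathcal E(\Pi),\emptyset)$ has a solution: the true values if $\mathcal E(\Pi)=\emptyset$, and one supplied by Lemma 3.5(2) otherwise. Hence its certificate has $w_{\mathbf 1}=0$, and Solve returns a solution. Lemma 3.1 completes the proof. ∎

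Christiano et al. (2024, Section 2.2) asked whether their laws meaningfully restrict coherent estimators. On inputs that do not quote the estimator, they do not. Call an expression *plain* if it contains no quoted estimate, and a set of arguments *plain* if it prints only plain expressions.

**Corollary 5.2.** *Let $\mathbb H$ be any polynomial-time estimator that is coherent on plain inputs. The estimator of Theorem 5.1 can be chosen to agree with $\mathbb H$ on all plain inputs. So can the estimator of Theorem 4.1, if $\mathbb H$ is strict on plain inputs.*

*Proof.* For plain $\Pi$, set $x_\Pi(a)=\mathbb H(a\mid\Pi)$ for every plain atom, and use (3) for the others. By linearity, the result agrees with $\mathbb H$ on plain expressions. No head of a test is plain, so the proof of Lemma 3.1 still applies.

A plain set has $M(\Pi)=\emptyset$, and hence no pools or pins. Its outputs enter the other runs only as weights, and both proofs hold for any values of the weights. ∎

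## 6. Limits on stronger desiderata

Theorems 4.1 and 5.1 cannot be combined, with any amount of computation.

**Theorem 6.1.** *No coherent, strict estimator satisfies error orthogonality.*

*Proof.* By self-reference (Lemma A.1), there are a basic expression $B$ and a set $\Pi$ with the following properties. Writing $g=[B\mid\Pi]$, the expression $B$ is the indicator that $g=0$. The set $\Pi$ has the conclusion $Z=-(B-g)\cdot g$, which is provably equal to $g^2$.

Error orthogonality gives $\mathbb G(Z\mid\Pi)=0$. By strictness, $\tau(g)=0$. Thus $\mathbb G(B\mid\Pi)=0$ while $\tau(B)=1$, contradicting strictness. ∎

This proof depends on the difference between zero and a tiny positive number. Part (1) below shows that the conflict persists, computationally, if we only forbid certainty in false sentences. Part (2) concerns a desideratum of Neyman (2024), discussed by Christiano et al. (2024, Section 6.2). Part (3) shows that the exponential factor in Theorem 4.1 is needed, up to the choice of the polynomial $q$.

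**Theorem 6.2.** *There is a constant $\delta>0$ such that the following holds. If a coherent polynomial-time estimator meets any one of the conditions below, then every problem in PPAD can be solved in polynomial time.*

1. *It satisfies iterated estimation and error orthogonality, and $\mathbb G(B\mid\Pi)>0$ for every $\Pi$ and every basic $B$ with $\tau(B)=1$.*
2. *It pulls out known factors: $\mathbb G([X\mid\Pi']\cdot Y\mid\Pi)=\mathbb G(X\mid\Pi')\,\mathbb G(Y\mid\Pi)$ whenever $\Pi'\subseteq\Pi$.*
3. *It satisfies iterated estimation, and $\tau(Z)\le2^{\|\Pi\|^\delta}\mathbb G(Z\mid\Pi)$ for every conclusion $Z$ of every $\Pi$ of sufficiently large cost.*

We give the proof in the appendix. For the first two parts, an argument forces the estimator's outputs to form an equilibrium of a given game. For the third, it forces them to simulate a cyclic circuit of threshold gates.

The hardness in part (3) comes from iterated estimation. Without that law, we could maximize each $N\in\mathcal N(\Pi)$ over the solutions of $S(\Pi,\emptyset,\emptyset)$ and average the maximizers. This would achieve the factor $|\mathcal N(\Pi)|=O(\|\Pi\|)$.

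## 7. Future directions

Our results suggest that iterated estimation and orthogonality to the past are the right laws to ask for. An efficient estimator can obey them without becoming certain of anything false. Full error orthogonality can be obeyed only at that price.

These laws do not by themselves make an estimator good. Corollary 5.2 shows that they leave its behavior on plain inputs free. The mechanism behind Proposition 2.4 is also partly defensive: an estimate may be wrong for a simple reason, so long as no argument in its own input proves the direction of the error. Our estimators presume independence only in the syntactic sense of (3), and we do not claim independence of irrelevant arguments.

There is room to do better within the construction. In Step 4, any solution that is positive on the same forms $N$ would serve. The main question is whether some choice of solution merges arguments in the way that the presumption of independence suggests.

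Two further questions concern the scope of Theorem 4.1. We do not know whether an inefficient estimator can replace its exponential factor by a polynomial one. We also do not treat arguments that depend on the queried expression, as arise in the study of accuracy over a distribution.

## A. Details omitted from Section 6

### A.1 Constructing self-referential arguments

**Lemma A.1.** *Let $\mathbb G$ be an estimator. Suppose that we are given:*

- *formulas $f_1,\dots,f_k$ for real functions of $g=(g_1,\dots,g_k)$;*
- *expressions $Z_1,\dots,Z_m$ built by combinations and products from constants and placeholders $B_i,g_i$;*
- *a proof that, for all $g\in[0,1]^k$, the numbers $B_i=f_i(g)$ lie in $[0,1]$ and make every $Z_j$ nonnegative.*

*Let $\ell$ be the total length of these data and the code of $\mathbb G$. In time $\ell^{O(1)}$ we can construct basic expressions $B_i$ and a set $\Pi=\{\pi\}$ of cost $\ell^{O(1)}$ with the following properties. With $g_i=[B_i\mid\Pi]$, we have $\tau(B_i)=f_i(\tau(g))$, and each $Z_j$ is a conclusion of $\Pi$. The implied constants are absolute.*

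*Proof.* First let $\pi$ be any argument. Gödel's diagonal construction gives formulas $B_1,\dots,B_k$, where $B_i$ says: "compute the codes of $B_1,\dots,B_k$ by substitution, let $g_j$ be the value of $[B_j\mid\{\pi\}]$, and return $f_i(g)$."

The substitution is a polynomial-time computation, so a proof that it yields the right codes can be written in polynomial time (see Pudlák, 1998). Each $g_j$ lies in $[0,1]$ by Definition 2.1. Instantiating the given proof therefore yields proofs of all the inequalities $Z_j\ge0$. This procedure takes time $(\ell+|\pi|)^{O(1)}$, and runs neither $\pi$ nor $\mathbb G$.

Now fix a budget $t$. The recursion theorem gives a program $p$ that carries out the procedure for $\pi=(p,t)$ and prints the results. Its length and running time are $(\ell+\log t)^{O(1)}$. This is at most $t$ when $t$ is a suitable power of $\ell$. ∎

In each application, the required proof consists of expanding products and checking a constant number of cases per variable. It can be written in polynomial time. Below, we use the same letter for an expression and its value where no confusion can result.

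### A.2 Proof of Theorem 6.2, parts (1) and (2)

Consider a polymatrix game with two actions per player. Let $g_i$ be the probability that player $i$ takes the second action. That action's payoff advantage is an affine function $F_i(g)=b_i+\sum_jA_{ij}g_j$. The player's regret is
$$r_i(g)=\max(F_i(g),0)-g_iF_i(g)\ge0.$$
For some rational constant $\varepsilon>0$, it is PPAD-hard to find $g$ with every $r_i(g)\le\varepsilon$ (Rubinstein, 2018).

In both parts we apply Lemma A.1 with $B_i$ the indicator that $F_i(g)>0$. Thus $B_iF_i(g)=\max(F_i(g),0)$. The values $g_i=\mathbb G(B_i\mid\Pi)$ can be computed in polynomial time, so it suffices to show that their regrets are small.

*Part (1).* The total regret $\sum_ir_i(g)$ is the value of
$$Q=\sum_ib_i\,(B_i-g_i)+\sum_{i,j}A_{ij}\,\big((B_i-g_i)\cdot g_j\big).$$
Let $B_0$ be the indicator that the total regret exceeds $\varepsilon$, and give $\Pi$ the conclusion $Q-\varepsilon B_0$. Iterated estimation and error orthogonality give $\mathbb G(Q\mid\Pi)=0$. Coherence then gives $\mathbb G(B_0\mid\Pi)\le0$. By hypothesis $\tau(B_0)\neq1$, so the total regret is at most $\varepsilon$.

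*Part (2).* Give $\Pi$ the conclusions
$$Z_i=b_iB_i+\sum_jA_{ij}\,(g_j\cdot B_i)\qquad\text{and}\qquad Z_i'=Z_i-b_i-\sum_jA_{ij}\,(g_j\cdot1).$$
Their values are $\max(F_i(g),0)$ and $\max(-F_i(g),0)$, so they are provably nonnegative. Pulling out known factors gives
$$\mathbb G(Z_i\mid\Pi)=g_iF_i(g),\qquad\mathbb G(Z_i'\mid\Pi)=g_iF_i(g)-F_i(g).$$
Both are nonnegative by coherence, so $r_i(g)=0$. ∎

### A.3 Proof of Theorem 6.2, part (3)

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022). An instance is a set of nodes, each of which is the output of exactly one gate. We must label the nodes with $0$, $1$ or $\bot$ so as to satisfy two kinds of gates.

- **NOR**, with inputs $u,v$ and output $w$. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- **PURIFY**, with input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

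Let $n\ge2$ be the size of the instance. Put $R=2^n$ and $\kappa=R^{-7}$. We give each node $z$ an affine function $f_z(g)\in[0,1]$, a threshold $\theta_z$, and a sign $\sigma_z$:

- For a NOR gate, $f_w=(g_u+g_v)/2$, $\theta_w=R^{-2}$ and $\sigma_w=-1$.
- For a PURIFY gate, $f_v=f_w=g_u$, $\theta_v=R^{-5}$, $\theta_w=R^{-2}$ and $\sigma_v=\sigma_w=1$.

Let $h_z=g_z$ if $\sigma_z=1$, and $h_z=1-g_z$ otherwise. Apply Lemma A.1 with three basic expressions per node,
$$U_z=\min\Big(f_z,\frac{1-h_z}{\kappa}\Big),\qquad D_z=\min\Big(\theta_z,\frac{h_z}{\kappa}\Big),\qquad B_z=g_z+\sigma_z\kappa\,(U_z-D_z),$$
where $g_z=[B_z\mid\Pi]$. All three lie in $[0,1]$, since $0\le h_z+\kappa(U_z-D_z)\le1$. Give $\Pi$ the conclusions
$$U_z,\qquad D_z,\qquad f_z-U_z,\qquad\theta_z-D_z,\qquad\pm\big(B_z-g_z-\sigma_z\kappa(U_z-D_z)\big).$$
For large $n$ we may take $n\le\|\Pi\|\le n^c$, where $c$ is an absolute constant. Set $\delta=1/c$, so that $2^{\|\Pi\|^\delta}\le R$.

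By iterated estimation, the estimate of each expression $g_z$ equals the estimate of $B_z$, which is the value of $g_z$. By linearity, each $f_z$ is also estimated correctly. The last pair of conclusions shows that $U_z$ and $D_z$ have the same estimate. The middle pair shows that this estimate is at most $\min(f_z,\theta_z)$. The hypothesis, applied to the first pair, now bounds the true values:
$$U_z,\ D_z\le R\,\min(f_z,\theta_z).$$

If $f_z>R\theta_z$, then $U_z<f_z\le1$. The minimum defining $U_z$ is then attained by its second entry, so $1-h_z=\kappa U_z<\kappa$. Likewise, if $f_z<\theta_z/R$, then $D_z<\theta_z\le1$, so $h_z=\kappa D_z<\kappa$. In summary,
$$f_z>R\theta_z\ \Longrightarrow\ h_z>1-\kappa,\qquad\qquad f_z<\theta_z/R\ \Longrightarrow\ h_z<\kappa.\tag{7}$$

Label $z$ with $0$ if $g_z\le\kappa$, with $1$ if $g_z\ge1-\kappa$, and with $\bot$ otherwise. We check the gates using (7).

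For a NOR gate with both inputs $0$, we have $f_w\le R^{-7}<R^{-3}$, so $h_w<\kappa$ and the output is $1$. If some input is $1$, then $f_w\ge(1-\kappa)/2>R^{-1}$, so $h_w>1-\kappa$ and the output is $0$.

For a PURIFY gate with input $0$, we have $g_u<R^{-6}$, so both outputs are $0$. With input $1$, we have $g_u>R^{-1}$, so both outputs are $1$. In every case, either $g_u>R^{-4}$ and $v$ is labeled $1$, or $g_u<R^{-3}$ and $w$ is labeled $0$.

The labeling is therefore a solution, and it is computed by polynomially many calls to $\mathbb G$. ∎
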